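# A Recycling Algorithm for the $L_2-L_p$ Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a quadratic function plus an $L_p$ penalty, $0<p<1$, over the nonnegative orthant, and count products with the matrix of the quadratic. Assume that the objective is nonnegative. Fix $p$, the penalty weight, a bound on the matrix norm, and a bound on the entries of points in the initial level set. Let $K$ be one plus the initial objective value. With probability $0.99$, our algorithm finds an $\epsilon$-KKT point no worse than the starting point using $O(n^{1/4}(K+\log\epsilon^{-1})^{3/4}\log^7n)$ products. A deterministic version uses $O(n^{1/4}K^{3/4}\log\epsilon^{-1}\log^7n)$ products. Another variant uses $O(K\epsilon^{-1}\log^2\epsilon^{-1})$ products whatever the dimension and the size of the level set, which is optimal among such bounds up to the logarithmic factor. Finally, an $O(\log\epsilon^{-1})$ bound, with a data-dependent constant, holds on every bounded polyhedron in standard form.

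**Keywords** Nonconvex optimization · Bridge regression · Krylov subspace recycling · Complexity analysis

**Mathematics Subject Classification** 90C26 · 90C30 · 90C60 · 65K05

## 1 Introduction

The subject of this paper is the problem

$$\begin{array}{ll}\text{Minimize}& h(x)=\frac12x^TQx+a^Tx+c+\lambda\sum_i x_i^p\\ \text{Subject to}& x\ge0,\end{array}\tag{1}$$

where $Q\in R^{n\times n}$ is symmetric, $\|Q\|\le\beta$, $\lambda>0$ and $0<p<1$. When the quadratic part is $\frac12\|Ax-b\|^2$, this is the nonnegative $L_2-L_p$ problem, also called bridge regression. We allow $Q$ to be indefinite.

Global minimization is strongly NP-hard [6], so one looks for approximate KKT points. Bian, Chen and Ye [2] reach scaled stationary points in $O(\epsilon^{-2})$ first-order or $O(\epsilon^{-3/2})$ second-order iterations. Higher-order models give smaller powers of $\epsilon^{-1}$ [7]. Fast local convergence is known under error bounds or second-order conditions [18,19].

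The closest work is by Ge, He and He [10], who proved a global $O(\log\epsilon^{-1})$ bound for $Q\succeq0$. They assume that $h\ge0$ and that $\|x\|_\infty\le\gamma$ on the level set of the starting point $x^0$. Each of their iterations uses $O(1)$ products with $Q$. In their notation, the proof of their Theorem 1 gives about $(n+h(x^0)/M)(s\delta)^{-1}\log\epsilon^{-1}$ iterations. If $p,\lambda,\beta,\gamma$ are fixed and some row of $Q$ has norm of order one, the restrictions in their Lemmas 2–4 make this bound at least of order

$$(n+h(x^0))\,n^{2+4/(1-p)}\log\epsilon^{-1}.$$

We know of no published improvement of this global bound.

To state our results, put

$$L=\Big(\frac{\lambda p(1-p)}{\beta}\Big)^{\frac1{2-p}},\quad K=1+\frac{h(x^0)}{\beta L^2},\quad \Gamma=\max\Big\{1,\frac\gamma L\Big\},\quad \Lambda=\log\Big(2+\frac{\beta L}\epsilon\Big),\quad \ell=\log_2(2n\Gamma).\tag{2}$$

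Under the same two assumptions, Theorem 1 gives a randomized algorithm with success probability $0.99$ that uses

$$O\big(\Gamma^7\ell^7\,n^{1/4}(K+\Lambda)^{3/4}\big)$$

products, and a deterministic algorithm that uses $O(\Gamma^7\ell^7n^{1/4}K^{3/4}\Lambda)$.

The main new point is the exponent of $K$. An analysis that charges a fixed price for each constant decrease of $h$ is linear in $K$. We go below this by storing directions of small curvature and reusing them, although the Hessian and the support keep changing. If the curvature grows in many stored directions between two iterates, we extrapolate backwards to a point with many directions of nonpositive curvature. From there we obtain a proportionally large decrease of $h$.

Theorems 2 and 3 treat bounds that involve neither $n$ nor $\gamma$. For fixed $p,\lambda,\beta$, large $K$ and small $\epsilon$, the best such bound is $K/\epsilon$, up to a factor $\log^2\epsilon^{-1}$. Theorem 4 removes the extra hypothesis from the result of [10] for bounded polyhedra. We do not prove a lower bound matching Theorem 1.

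We count matrix–vector products in exact real arithmetic, as in [9]. The remaining work in Theorems 1 and 2 consists of evaluating powers and of linear algebra on stored vectors, including symmetric eigendecompositions. It is polynomial per product, but can exceed the $O(n)$ overhead of an iteration of [10].

Several ingredients come from earlier work.

- The symmetric step and its fourth-order gain are from [10, Lemma 3], and thresholds such as $L$ go back to [8].
- Running a convex method until it exposes bad curvature follows [4,16].
- Our use of a concave Hessian is related to self-concordance [13] and to the study of cubic polynomials in [1].
- Deflation and recycling are established techniques for linear systems [14,15]. Determinant potentials appear in [3], and dyadic update schedules in [12].
- The lower bound combines a chain construction in the style of [5] with the truncated likelihood method of [17].

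Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives the dimension-free bounds, and Section 5 treats linear constraints.

**Notations:** $\operatorname{supp}x$ is the support of $x$. Vector inequalities and $|x|$ are entrywise. For a symmetric matrix $A$ and a subspace $V$, $A|_V$ is the compression of $A$ to $V$ in an orthonormal basis. A *product* is one evaluation of $v\mapsto Qv$. Implied constants are absolute unless stated otherwise.

## 2 A Recycling Algorithm

We use the assumptions and the solution concept of [10].

**Assumption 1** *$h(x)\ge0$ for all $x\ge0$.*

**Assumption 2** *Every $x\ge0$ with $h(x)\le h(x^0)$ satisfies $\|x\|_\infty\le\gamma$.*

**Definition 1** A point $x\ge0$ is an $\epsilon$-KKT point of (1) if some $y\ge0$ satisfies $\|[\nabla h(x)-y]_{\operatorname{supp}x}\|\le\epsilon$ and $x^Ty\le\epsilon$.

The origin always meets this definition, so we also require $h(x)\le h(x^0)$. Our outputs for (1) have $y=0$.

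Divide $x$ by $L$, $h$ by $\beta L^2$, and $\epsilon$ by $\beta L$. We may then assume that $\beta=L=1$, $h(x^0)<K$ and $\epsilon\le1/2$. The level set lies in $[0,\Gamma]^n$, and the penalty is $\sum_i\psi(x_i)$ with

$$\psi(t)=\frac{t^p}{p(1-p)},\qquad\psi''(t)=-t^{p-2}.$$

Let $g(x)$ be the gradient of $h$ on $\operatorname{supp}x$, extended by zeros. Let $H(x)$ be the Hessian on $\operatorname{supp}x$, extended by an identity block. Call $x$ *$\alpha$-regular* if its nonzero entries are at least $\alpha$. At $\frac14$-regular points,

$$-17I\preceq H(x)\preceq I.\tag{3}$$

Since $t^{p-2}$ is convex, $v^TH(x)v$ is concave in $x$ when the support is fixed.

Our potential function is

$$\Phi(x)=h(x)-\mu\,\#\{i:x_i\ge1/8\},\qquad\mu=2^{-11}.$$

If $x,x'$ are $\frac18$-regular and $\operatorname{supp}x'\subseteq\operatorname{supp}x$, then

$$h(x)-h(x')=\Phi(x)-\Phi(x')+\mu\,|\operatorname{supp}x\setminus\operatorname{supp}x'|.\tag{4}$$

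So if $\Phi$ does not increase, each coordinate that leaves the support accounts for a decrease $\mu$ of $h$.

Fix $\sigma,\tau\in(0,1/2]$. We use the following terms at a point $x$.

- A subspace $V$ of dimension $j\ge1$ is *flat* if $H(x)|_V\preceq\sigma\sqrt j\,I$.
- A subspace $W$ is *admissible* if it contains no flat subspace. Equivalently, the $j$th smallest eigenvalue of $H(x)|_W$ exceeds $\sigma\sqrt j$ for every $j$.
- For admissible $W$, a unit vector $q\perp W$ is *slow* if $\min_{w\in W}(q+w)^TH(x)(q+w)\le\tau$.

Three operations are specified in Section 3. *Rounding* (Lemma 1) removes small positive entries. A *jump* (Lemma 2) is a symmetric step that uses small curvature to decrease $\Phi$. A *comparison* (Lemma 4) builds candidate points from two iterates. Linear systems are solved by Lemma 7 of the Appendix, which returns either an approximate solution or a slow vector.

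**Algorithm 1 (Newton phase).** The input is a $\frac12$-regular point $x_0$ and a subspace $W$. For $t=0,1,\dots$, write $g_t=g(x_t)$ and $H_t=H(x_t)$, and do the following.

1. If $\|g_t\|\le\epsilon$, stop with $x_t$. If $\|g_t\|\ge1$, return the *descent point* $x_t-g_t/(8\|g_t\|)$.
2. If $W$ is not admissible at $x_t$, return $x_t$ and a flat subspace. Otherwise apply Lemma 7 with $\rho=\sigma/272$.
   - If it gives a slow vector, return $x_t$ and that vector.
   - Otherwise it gives $d_t$, supported in $\operatorname{supp}x_t$, with $\|H_td_t+g_t\|\le\rho\|g_t\|$. If $d_t$ spans a flat line, return $x_t$ and that line.
3. Write $d_t=\delta_tu_t$ with $\delta_t>0$ and $u_t^TH_tu_t=\mu$.
   - If $|u_t|\le x_t/4$ fails, return as a descent point the jump from $x_t$ along the largest multiple $d$ of $u_t$ with $|d|\le x_t$.
   - If $h(x_t\pm u_t)\le h(x_t)-\mu$ for one of the signs, return that point as a descent point.
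4. Consider the pairs $(y,V)=(x_t\pm u_t,\operatorname{span}\{u_t\})$ and, for $t\ge1$, $(x_{t-1}\pm u_{t-1},\operatorname{span}\{u_{t-1},u_t\})$. If some $H(y)|_V$ is not positive definite, return as a descent point the jump from $y$ along a line of nonpositive curvature in $V$.
5. If $\delta_t>1/4$, return the descent point $x_t+u_t/4$. Otherwise set $x_{t+1}=x_t+d_t$.

**Algorithm 2 (Recycling).** Let $x$ be the rounding of $x^0$, and let $k=0$ and $W_0=\{0\}$. Repeatedly run Algorithm 1 from $x$ with $W=W_k$. If it stops, output its point. Otherwise there are three cases.

- **Case 1: a descent point is returned.** Let $x$ be its rounding.
- **Case 2: a point $z$ and a flat subspace are returned.** Jump from $z$, and let $x$ be the rounding of the result.
- **Case 3: a point $z$ and a slow vector $q$ are returned.** If $W_k+Rq$ is not admissible at $z$, proceed as in Case 2, and count the phase under that case. Otherwise increase $k$ by one, and store $z_k=z$ and $W_k=W_{k-1}+Rq$. For every $i\ge0$ such that $2^{i+1}$ divides $k$, compare $z_{k-2^i}$ with $z_k$. Among $z_k$ and all the candidates, take a point of least $\Phi$, and let $x$ be its rounding.

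The parameters are

$$\sigma=\frac{\mu}{\Gamma^2\sqrt n},\qquad\eta=\frac1\ell,\qquad\tau=\frac{\sigma\sqrt T}5,\tag{5}$$

where $T\le n$ is a power of two chosen later.

**Table 1** Effect of the three cases

| | Objective value | Stored subspace | Occurrences |
|---|---|---|---|
| Case 1 | falls by at least $\mu/48$ | unchanged | $O(K)$ |
| Case 2 | falls by at least $19\mu$ | unchanged | $O(K)$ |
| Case 3 | does not rise | gains one dimension | fewer than $T$ |

## 3 Computational Complexity Analysis

We first treat rounding and jumps, then the Newton phase, and then the frequency of Case 3.

**Lemma 1** *From any $x\ge0$, one product gives a $\frac12$-regular point $x^+$ with $\operatorname{supp}x^+\subseteq\operatorname{supp}x$, $h(x^+)\le h(x)$ and $\Phi(x^+)\le\Phi(x)$.*

*Proof* Let $m_i(t)=(Qx+a)_i(t-x_i)+\frac12(t-x_i)^2+\psi(t)$. Since $Q\preceq I$,

$$h(x^+)-h(x)\le\sum_i\big(m_i(x_i^+)-m_i(x_i)\big).$$

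Each $m_i$ is concave on $[0,1]$. Replace every $x_i\in(0,\frac12)$ by whichever of $0$ and $1$ has the smaller value of $m_i$. Then no term of the sum is positive.

The count in $\Phi$ can lose index $i$ only if $s=x_i\in[\frac18,\frac12)$. In that case $m_i(s)$ exceeds the chord of $m_i$ over $[0,1]$ by

$$\int_0^1\min\{t(1-s),s(1-t)\}(t^{p-2}-1)\,dt\ge\int_0^{1/8}\frac t2\,dt>\mu.\qquad\square$$

**Lemma 2** *Let $y$ be $\frac14$-regular.*

*(a) Suppose $|d|\le y$, and put $J=\sum_{i\in\operatorname{supp}y}(d_i/y_i)^4$. Then*

$$h(y+d)+h(y-d)\le2h(y)+d^TH(y)d-J/24.\tag{6}$$

*Define the jump $y^+$ as the one of $y\pm d$ with smaller $h$. Then $\Phi(y^+)\le\Phi(y)+\frac12d^TH(y)d-20\mu J$.*

*(b) Let $\dim V=j\ge1$. Suppose either that $H(y)|_V\preceq0$, or that $\|y\|_\infty\le\Gamma$ and $V$ is flat at $y$ for the $\sigma$ in (5). Then $O(1)$ products give a jump with $\Phi(y^+)\le\Phi(y)-19\mu j$.*

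*Proof* (a) In the binomial series of $(1+t)^p$, all coefficients of positive even order are negative. With $t=d_i/y_i$ this gives

$$\psi(y_i+d_i)+\psi(y_i-d_i)\le2\psi(y_i)-y_i^{p-2}d_i^2-\tfrac{(2-p)(3-p)}{12}\,y_i^pt^4.$$

Since $y_i^p\ge1/4$, we obtain (6). An entry that falls below $1/8$ has $|d_i|\ge y_i/2$, so there are at most $16J$ such entries. Finally, $1/48-16\mu\ge20\mu$.

(b) In both cases $H(y)|_V\preceq\alpha I$, where $\alpha=0$ or $\alpha=\sigma\sqrt j<1$. The matrix $H(y)$ is the identity off the support. Hence deleting the entries off the support is injective on $V$ and preserves this inequality. We may therefore assume that $V$ is supported in $\operatorname{supp}y$.

Take a vertex $d$ of the polytope $\{d\in V:|d|\le y\}$. It is found by at most $j$ moves, each of which keeps the tight constraints tight and adds a new one. At least $j$ entries satisfy $|d_i|=y_i>0$, so $J\ge j$.

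In the flat case we also have $J\ge\|d\|^4/(n\Gamma^4)$. The geometric mean of the two bounds gives $\mu J\ge\sigma\sqrt j\,\|d\|^2$. Thus $d^TH(y)d\le\mu J$ in both cases, and (a) applies. $\square$

The next lemma holds for any $\sigma,\tau\in(0,1/2]$ and does not use Assumption 2.

**Lemma 3** *In Algorithm 1, the iterates are $\frac7{16}$-regular and have the support of $x_0$, and $h(x_t)$ is nonincreasing. If iteration $t$ is completed, then $\|g_t\|\le2^{-t}/\sqrt\sigma$. Every descent point $z$ is supported in $\operatorname{supp}x_0$ and satisfies $\Phi(z)\le\Phi(x_0)-\mu/48$.*

*Proof* We argue by induction on $t$, and show also that $\delta_t\le2^{-t}/4$ in completed iterations. Together with $|u_t|\le x_t/4$, this bound gives $x_t\ge\frac78x_0$. It also makes the points $x_t\pm u_t$ in Step 4 $\frac14$-regular.

*Exits in Steps 1, 3 and 4.* By (3), the step in Step 1 decreases $h$ by at least $\frac18-\frac1{128}$, and it keeps the point $\frac14$-regular. The jump in Step 3 has $J\ge1$ and $d^TH_td\le16\mu$, so it decreases $\Phi$ by at least $12\mu$. The other exit in Step 3 decreases $\Phi$ by at least $\mu$.

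If Step 3 is passed, then (6) gives $h(x_t\pm u_t)\le h(x_t)+2\mu$. By Lemma 2(b), a jump in Step 4 therefore ends with $\Phi\le\Phi(x_0)-17\mu$.

*The residual.* Put $e_t=H_td_t+g_t$. Since $u_t$ does not span a flat line, $\|u_t\|\le\sqrt{\mu/\sigma}$. By (3),

$$\|g_t\|\le34\|d_t\|\le34\delta_t\sqrt{\mu/\sigma}\le\delta_t/\sqrt\sigma.$$

Consequently,

$$|e_t^Tv|\le\delta_t\mu/8\quad\text{whenever }\|v\|\le\sqrt{\mu/\sigma}.\tag{7}$$

In particular, $-g_t^Tu_t\ge\frac78\delta_t\mu$.

*Descent.* Let $V$ be a subspace on which both matrices $H(x_t\pm u_t)$ are positive definite. Concavity gives $H_t|_V\succ0$ and

$$(1-s)H_t|_V\preceq H(x_t+su_t)|_V\preceq(1+s)H_t|_V\qquad(0\le s\le1).\tag{8}$$

Take $V=\operatorname{span}\{u_t\}$ and $s=\min\{\delta_t,\frac14\}$. Then

$$h(x_t+su_t)-h(x_t)\le\mu\Big(-\frac78\delta_ts+\frac{s^2}2+\frac{s^3}6\Big)\le-\frac{\mu s^2}3.$$

This proves monotonicity and the claim for the exit in Step 5.

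*Contraction.* Suppose that iteration $t+1$ passes Step 4. Then (8) holds on $\operatorname{span}\{u_t,u_{t+1}\}$, so $u_{t+1}^TH_tu_{t+1}\le4\mu/3$. Moreover,

$$g_{t+1}=e_t+\int_0^{\delta_t}\big(H(x_t+su_t)-H_t\big)u_t\,ds.$$

From (7) and (8) we get

$$\frac78\delta_{t+1}\mu\le-g_{t+1}^Tu_{t+1}\le\frac{\delta_t\mu}8+\frac{\delta_t^2\mu}{\sqrt3}.$$

Since $\delta_t\le1/4$, it follows that $\delta_{t+1}\le\delta_t/2$. $\square$

Now consider the rounded points and Newton iterates of Algorithm 2, in the order in which they occur. Their supports are nested and $\Phi$ is nonincreasing along the rounded points and the stored points. By (4) and Lemma 3, all these points lie in the level set of $x^0$. Each stored point $z_k$ is $\frac13$-regular and satisfies $\|g(z_k)\|<1$.

We next define the comparison of a stored point $z$ with the current stored point $z'$. Let $W$ be the current subspace. Let $\tilde z$ be $z$ with its entries outside $\operatorname{supp}z'$ set to zero, and put

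$$u=z'-\tilde z,\qquad B=\{i:|u_i|>\eta/24\},\qquad\theta=\frac1{24\Gamma}.$$

Let $w$ equal $u$ on $B$ and zero elsewhere. Put $v=u-w$ and $y=z'-(1+1/\eta)v$. The candidates are

$$z',\qquad\tfrac12(\tilde z+z'),\qquad\tilde z\pm\theta u,\qquad z'\pm\theta u,\qquad z'\pm\theta(u+w),\qquad2z'-y.\tag{9}$$

These points and $y$ are $\frac14$-regular and have the support of $z'$. If $H(y)|_W$ has nonpositive eigenvalues, we add one more candidate: the jump from $y$ given by Lemma 2(b) for the span of the corresponding eigenvectors.

**Lemma 4** *Let $\Phi^*$ be the least value of $\Phi$ at a candidate, and let $G=h(z)-h(z')+\Phi(z')-\Phi^*$. Then $\big(H(z')-(1+\eta)H(z)\big)|_W$ has $O(\Gamma^8\eta^{-4}G)$ positive eigenvalues.*

*Proof* By (4), the number $m=|\operatorname{supp}z\setminus\operatorname{supp}z'|$ is at most $G/\mu$. Using $\|g(z)\|<1$, $Q\preceq I$ and the concavity of $\psi$, we get

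$$h(\tilde z)\le h(z)+2\Gamma^2m\le h(z')+O(\Gamma^2G).$$

Every point in (9) has value at least $h(z')-G$. Put $a_0=u^TH(\tilde z)u$, $a_1=u^TH(z')u$ and $a_2=(u+w)^TH(z')(u+w)$. Applying (6) to the three symmetric pairs in (9) gives

$$a_0,\ a_1,\ a_2\ge-O(\Gamma^4G).\tag{10}$$

Let $\phi(s)=h(\tilde z+su)$. On $[0,1]$ we have $\phi''''\le-2\Gamma^{-4}\|u\|_4^4$, and hence

$$\phi''(s)\ge(1-s)a_0+sa_1+s(1-s)\Gamma^{-4}\|u\|_4^4.$$

The midpoint is a candidate, so

$$O(\Gamma^2G)\ge\phi(0)+\phi(1)-2\phi(\tfrac12)=\int_0^1\min\{s,1-s\}\phi''(s)\,ds\ge\frac{a_0+a_1}8+\frac{5\|u\|_4^4}{96\,\Gamma^4}.$$

With (10), this yields $a_1\le O(\Gamma^4G)$ and $\|u\|_4^4=O(\Gamma^8G)$. By the definition of $B$,

$$|B|=O(\Gamma^8\eta^{-4}G),\qquad\|w\|^2=O(\Gamma^8\eta^{-2}G).$$

The parallelogram identity now gives

$$v^TH(z')v=2a_1+2w^TH(z')w-a_2\le O(\Gamma^8\eta^{-2}G).$$

Apply (6) at $z'$ to the pair $y$ and $2z'-y$. The second point is a candidate, so $h(y)\le h(z')+O(\Gamma^8\eta^{-4}G)$. If $H(y)|_W$ has $r\ge1$ nonpositive eigenvalues, then $\Phi^*\le\Phi(y)-19\mu r$. Hence $r=O(\Gamma^8\eta^{-4}G)$.

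Outside $B$ we have $(1+\eta)\tilde z=z'+\eta y$. Let $\xi\in W$ vanish on $B$ and on $\operatorname{supp}z\setminus\operatorname{supp}z'$. Convexity of $t^{p-2}$, applied to each entry, gives

$$\xi^T\big(H(z')-(1+\eta)H(z)\big)\xi\le-\eta\,\xi^TH(y)\xi.$$

The left side is therefore nonpositive on a subspace of $W$ of codimension at most $m+|B|+r$. $\square$

Each slow vector makes the determinant of the Hessian on the stored subspace small. Lemma 4 limits how much that determinant can recover when the point moves.

**Lemma 5** *There is an absolute constant $C_0\ge1$ such that, if $C_0\Gamma^8\ell^6K\le T\le n$, then Algorithm 2 stores fewer than $T$ vectors.*

*Proof* Suppose that it stores $T$ vectors. For $i<j\le k$, define

$$D_{i,j}(z_k)=\log\det H(z_k)|_{W_j}-\log\det H(z_k)|_{W_i}.$$

This is the log determinant of a Schur complement. It is well defined because $W_k$ is admissible at $z_k$. The $k$th stored vector is slow, so $D_{k-1,k}(z_k)\le\log\tau$.

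Let $(i,k]$ be a dyadic subinterval of $(0,T]$ of length at least two, with midpoint $j$. The algorithm compared $z_j$ with $z_k$. Let $G_{jk}$ and $r_{jk}$ be the quantity $G$ and the number of positive eigenvalues in Lemma 4.

Put $A=(1+\eta)H(z_j)|_{W_j}$ and $A'=H(z_k)|_{W_j}$, and let $P$ be the positive part of $A'-A$. Then $A'\preceq A+P$, $\operatorname{rank}P\le r_{jk}$, $P\preceq I$ and $A\succeq\sigma I$. Thus

$$\det(A+P)\le(2/\sigma)^{r_{jk}}\det A,\qquad\det(A+P)|_{W_i}\ge\det A|_{W_i}.$$

Schur complements are monotone on positive definite matrices, so

$$D_{i,j}(z_k)\le D_{i,j}(z_j)+\eta(j-i)+r_{jk}\log(2/\sigma).$$

Adding $D_{j,k}(z_k)$ to both sides gives

$$D_{i,k}(z_k)\le D_{i,j}(z_j)+D_{j,k}(z_k)+\eta(j-i)+r_{jk}\log(2/\sigma).\tag{11}$$

Let $x^{(k)}$ be the rounded point chosen after the $k$th vector is stored. By Lemma 1 and (4), $G_{jk}\le h(z_j)-h(x^{(k)})$, and all later stored points have value at most $h(x^{(k)})$. Hence the $G_{jk}$ of the dyadic intervals of any one length sum to at most $K$.

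There are $\log_2T\le\ell$ lengths, and $\log(2/\sigma)=O(\ell)$. Applying (11) recursively, we obtain

$$\log\det H(z_T)|_{W_T}\le T\log\tau+T/2+O(\Gamma^8\ell^6K)\le T\log(e\tau)$$

when $C_0$ is large enough. On the other hand, admissibility gives

$$\det H(z_T)|_{W_T}>\sigma^T\sqrt{T!}\ge\big(\sigma\sqrt{T/e}\big)^T.$$

These bounds contradict $\tau=\sigma\sqrt T/5$, because $e^{3/2}<5$. $\square$

We can now prove the main result.

**Theorem 1** *Let $\|Q\|\le\beta$, let Assumptions 1 and 2 hold, and use the notation (2). An $\epsilon$-KKT point $x$ of (1) with $h(x)\le h(x^0)$ can be found*

*(a) deterministically, with $O(\Gamma^7\ell^7\,n^{1/4}K^{3/4}\Lambda)$ products;*

*(b) with probability at least $0.99$, with $O(\Gamma^7\ell^7\,n^{1/4}(K+\Lambda)^{3/4})$ products.*

*Proof* Let $T$ be the least power of two that is at least $C_0\Gamma^8\ell^6K$ in (a), or at least $C_0\Gamma^8\ell^6(K+\Lambda)$ in (b).

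If $T>n$, read all of $Q$ with $n\le n^{1/4}T^{3/4}$ products, and run Algorithm 2 with $\tau=\sigma$. It terminates, because Cases 1 and 2 occur $O(K)$ times and Case 3 occurs at most $n$ times. From now on assume $T\le n$.

By Lemmas 1–3 and 5, there are $O(K+T)=O(T)$ phases. There are fewer than $T$ comparisons, and each uses $O(1)$ products.

For each stored vector we keep the product of $Q$ with its restriction to the current support. When index $i$ leaves the support, the $i$th column of $Q$ updates all these products. By (4), this costs at most $K/\mu$ products in total. Hence $H(y)$ is known on $W$ for every $y$ with the current support.

By Lemma 7, each Newton iteration then costs $O(\tau^{-1/2}\ell)$ products, where $\tau^{-1/2}=O(\Gamma(n/T)^{1/4})$.

(a) By Lemma 3, a phase has $O(\ell+\Lambda)$ iterations. The total is $O(\Gamma n^{1/4}T^{3/4}\ell(\ell+\Lambda))$, which is within the stated bound.

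(b) We shorten the phases. Let $t_0=\lceil C_1\ell\rceil$ for a large constant $C_1$. If iteration $t_0$ is completed, apply the randomized test of Lemma 7 at $x=x_{t_0}$. If the test finds a slow vector, end the phase by returning $x$ and that vector. Lemmas 4 and 5 are unaffected. If it finds none, finish as described below.

There are $O(n)$ tests. With $O(\tau^{-1/2}\ell)$ products for each, all are correct with probability at least $0.99$. Suppose that they are, and that a test finds no slow vector. In the notation of Lemma 7, we then have $S\succ\frac\tau2I$.

Write an arbitrary vector as $w+Ez$ with $w\in W$ and $z\perp W$. Its quadratic form under $H=H(x)$ is at least $\sigma\|w\|^2+\frac\tau2\|z\|^2$, while $\|Ez\|\le18\|z\|/\sigma$. Hence $H\succeq\kappa I$ with $\kappa=\tau\sigma^2/1300$, and $\log(1/\kappa)=O(\ell)$.

Starting from $x'=x$, repeat $x'\leftarrow x'+d$, where

$$\|Hd+g(x')\|\le\tfrac\kappa8\|g(x')\|.$$

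Lemma 7, with $\tau/2$ in place of $\tau$, always supplies such a $d$. It satisfies $\|g(x')\|/2\le\|d\|\le2\|g(x')\|/\kappa$.

Within distance $\kappa/1024$ of $x$ on the same support, the Hessian differs from $H$ by at most $\kappa/8$. In this ball each step halves the gradient norm and changes $h$ by at most $(-\frac12+\frac14+\frac1{16})\kappa\|d\|^2\le0$. The steps have total length at most $4\|g(x)\|/\kappa$. By Lemma 3, they stay in the ball if $C_1$ is large enough.

Thus $O(\Lambda)$ such steps finish the computation. The total number of products is $O((T\ell+\Lambda)\tau^{-1/2}\ell)=O(\Gamma n^{1/4}T^{3/4}\ell^2)$. $\square$

## 4 The Case of Unrestricted Dimension

The Newton phase also gives a bound that involves neither $n$ nor $\gamma$.

**Theorem 2** *Let $\|Q\|\le\beta$ and let Assumption 1 hold. A deterministic algorithm finds an $\epsilon$-KKT point $x$ of (1) with $h(x)\le h(x^0)$ using $O(K(1+\beta L/\epsilon)\Lambda^2)$ products.*

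*Proof* Rescale with $2\beta$ in place of $\beta$, so that $\|Q\|\le\frac12$. This changes the bound by a constant factor. Take $W=\{0\}$ and $\sigma=\tau=\epsilon^2/8$. From a rounded point $\bar x$, run Algorithm 1 with tolerance $\epsilon/2$ on

$$\tilde h(x)=h(x)+\tfrac\tau2\|x-\bar x\|^2.$$

This function again has the form (1). We have $h\le\tilde h$, with equality at $\bar x$. There are three possible outcomes.

- The phase returns a descent point for $\tilde h$. It is then also a descent point for $h$.
- The phase returns a flat line or a slow vector. It is supported in $\operatorname{supp}\bar x$ and has curvature at most $\tau$ for $\tilde h$. Its curvature for $h$ is therefore nonpositive, and Lemma 2(b) applies to $h$.
- The phase stops at $x$. If $\tau\|x-\bar x\|\le\epsilon/2$, then $\|g(x)\|\le\epsilon$, and we output $x$. Otherwise $h(x)\le h(\bar x)-\epsilon^2/(8\tau)=h(\bar x)-1$.

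Unless we have finished, we round the new point and repeat. Each repetition decreases $h$ by at least $\mu/48$, so there are $O(K)$ phases. By Lemmas 3 and 7, each uses $O(\epsilon^{-1}\log^2\epsilon^{-1})$ products. $\square$

This bound is optimal up to the factor $\Lambda^2$, even for positive definite $Q$. We state the lower bound in the units $\beta=L=1$.

**Theorem 3** *For every $p\in(0,1)$ there is $c_p>0$ with the following property. Let $\Delta\ge1/c_p$ and $0<\epsilon\le c_p$, and let $n$ be even and sufficiently large in terms of $p,\Delta,\epsilon$. Consider any randomized algorithm that is given all data except $Q$ and makes at most $c_p\Delta/\epsilon$ products. Then there is an instance with $0\prec Q\prec I$, $h\ge0$ and $h(x^0)=\Delta$ on which it finds an $\epsilon$-KKT point with $h(x)\le h(x^0)$ with probability at most $1/3$.*

*Proof* Constants in this proof may depend on $p$.

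*The instance.* For $s>0$ and $u\ge-s$, put $R_s(u)=\psi(s+u)-\psi(s)-\psi'(s)u$. We have $(1+t)^p\ge1+pt-(1-p)t^2$ for $t\ge-1$, by the binomial series on $[-1,0]$ and Taylor's theorem on $[0,\infty)$. Hence $R_s(u)\ge-u^2/(ps)$ for $s\ge1$.

Let half of the entries of $x^0$ equal $b=8/p$, and let the others equal a large number $\bar b$. Write $\xi=x-x^0$. Choose distinct coordinates of $\xi$ uniformly at random and call them

$$w^1_0,\dots,w^1_N,\ u_1,\ w^2_0,\dots,w^2_N,\ u_2,\ \dots,\ w^k_N,\ u_k.$$

The $u$'s are taken from the first half and the $w$'s from the second. This chain has length $m=k(N+2)$. With the constant $u_0=-b$ and a small constant $\theta>0$, define

$$E_s=\Big(\frac{w_0^s}{\sqrt N}-u_{s-1}\Big)^2+\sum_{i=1}^N(w_i^s-w^s_{i-1})^2+\Big(\frac{w_N^s}{\sqrt N}-u_s\Big)^2,\qquad F=\frac\theta2\sum_{s=1}^kE_s+\frac{b^{p-2}}2\sum_{s=1}^ku_s^2.$$

Let $Z$ be the symmetric Gaussian matrix of Lemma 8, and set

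$$h(x)=\Delta+F(\xi)-F(0)+\frac14\sum_{i\notin\text{chain}}\xi_i^2+\sum_iR_{x_i^0}(\xi_i)+\frac\kappa2\xi^TZ\xi.$$

This has the form (1). We take $\bar b$ large and $\kappa>0$ small in terms of $p,\Delta,\epsilon$, independently of $n$.

As $n\to\infty$, the event $\|Z\|\le3$ has probability tending to one. The next two steps are carried out on this event. The Hessian of $F$ is tridiagonal in the order of the chain, positive definite, and at most $I/2$. Hence $0\prec Q\prec I$.

*The level set.* Put $f(u)=\frac12b^{p-2}u^2+R_b(u)$. The function $f'$ is strictly convex, and $f'(0)=f''(0)=0$. So $f'\ge0$, and there is $c_1>0$ with $f'(u)\ge c_1|u|$ for $|u|\ge1$. In particular, $f(u)\ge\Omega(u^2)-O(1)$ for $u\ge-b$. Also $\|w^s\|^2=O(N^2(u_{s-1}^2+E_s))$. Together with the bound on $R_s$, these facts give

$$h(x)\ge\Delta-C_2k+c_2N^{-2}\|\xi\|^2$$

for some constants $C_2,c_2>0$. Take $k=\lfloor\Delta/C_2\rfloor$ and $N=\lfloor\theta/(27\epsilon)\rfloor$. Then $h\ge0$ and $m=\Omega(\Delta/\epsilon)$. On the level set of $x^0$ we have $\|\xi\|=O(N\sqrt k)$.

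*The KKT points.* Let $x$ be an $\epsilon$-KKT point in this level set. By Definition 1, the gradient on the coordinates with $x_i\ge1$ has norm at most $2\epsilon$. Call $s\in\{1,\dots,k\}$ *standing* if $u_s\ge1-b$. By the choice of $\bar b$ and $\kappa$, the gradient of $F+\sum_sR_b(u_s)$ in the $w$'s and the standing $u_s$ has norm at most $3\epsilon$.

The minimum of $E_s$ over $w^s$ is $(u_s-u_{s-1})^2/3$. For a standing $s$, consider the direction that increases $u_s$ by one and changes the $w$'s as their minimizers change. This direction has norm at most $3N$. Differentiating along it, with the convention $u_{k+1}=u_k$, gives

$$\Big|f'(u_s)+\frac\theta3(2u_s-u_{s-1}-u_{s+1})\Big|\le9N\epsilon\le\frac\theta3.\tag{12}$$

Suppose that a standing index exists, and let $U$ be the largest $|u_s|$ over standing indices. If $U\ge1$, then (12) gives $c_1U\le2\theta bU$. This is false for small $\theta$, so $U<1$.

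At the first standing index we have $u_{s-1}\le-7$, $u_s>-1$ and $u_{s+1}<1$. The expression in (12) is then at least $4\theta/3$, a contradiction. Hence no index is standing, and $|u_k|\ge7$.

*The queries.* The data $a$ and $c$ are determined by $Qx^0$ and the position of $w_0^1$. Reveal this position, charge one product for $Qx^0$, and charge one more for the output displacement $\xi$. If $c_p$ is small, we may assume that there are exactly $m-1$ orthonormal queries and that their span contains $\xi$.

By Lemma 8, with probability at least $3/4$ we have $|u_k|\le\|\xi\|\sqrt{R^*/n}$, where $R^*$ does not depend on $n$. For large $n$, this rules out a successful output. Conditionally on $\|Z\|\le3$, the success probability is thus at most $1/3$. The same bound holds for some fixed instance. $\square$

In these instances the bound $\gamma$ on the level set depends on $\Delta$ and $\epsilon$.

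## 5 The Case with Linear Constraints

Finally, consider

$$\text{Minimize }h(x)\quad\text{subject to}\quad x\in\mathcal F=\{x:Ax=b,\ x\ge0\}.\tag{13}$$

As in [10], assume that $\mathcal F\subseteq[0,\gamma]^n$ and that $h\ge0$ on $\mathcal F$. A point $x\in\mathcal F$ is an $\epsilon$-KKT point if, for some $y$, the vector $r=[\nabla h(x)-A^Ty]_{\operatorname{supp}x}$ satisfies $r\ge0$ and $r^Tx_{\operatorname{supp}x}\le\epsilon$.

Theorem 2 of [10] assumes in addition a procedure that produces a zero entry without increasing $h$ whenever some entry is small. We show that such a procedure always exists. Let $\omega\in(0,\gamma]$ be a lower bound on the positive entries of the vertices of $\mathcal F$, and put

$$B_0=2\beta n\gamma^2+\sqrt n\,\gamma\|a\|+\lambda n\gamma^p,\qquad L_0=\frac\omega2\Big(\frac{\lambda(\omega/2)^p}{B_0}\Big)^{\frac1{1-p}}\le\frac\omega2.$$

**Lemma 6** *If $x\in\mathcal F$ and $0<x_j\le L_0$, then one linear program gives $x^+\in\mathcal F$ with strictly smaller support and $h(x^+)\le h(x)$.*

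*Proof* Let $v$ be a vertex maximizing $v_j$ over the face $\{v\in\mathcal F:\operatorname{supp}v\subseteq\operatorname{supp}x\}$. Then $v_j\ge\omega$. Take the largest $t$ for which $x^+=x+t(x-v)\ge0$. It satisfies $0<t\le2L_0/\omega\le1$.

Some $i\in\operatorname{supp}x$ has $x_i^+=0$, and then $x_i=tv_i/(1+t)\ge t\omega/2$. Since $x^+\le(1+t)x$, the other penalty terms increase by at most $t\lambda n\gamma^p$ in total. The quadratic part increases by at most $t(2\beta n\gamma^2+\sqrt n\,\gamma\|a\|)$. Therefore

$$h(x^+)-h(x)\le tB_0-\lambda(t\omega/2)^p\le0.\qquad\square$$

**Theorem 4** *Let $\mathcal F\subseteq[0,\gamma]^n$, $h\ge0$ on $\mathcal F$, and $x^0\in\mathcal F$. After computing $L_0$, increase $\beta$ if necessary so that $L\le L_0$, and use this $\beta$ in (2). Then an $\epsilon$-KKT point of (13) with $h(x)\le h(x^0)$ can be found with at most $n+1$ linear programs and $O(K\Gamma n^{1/4}\ell(\ell+\Lambda))$ products and orthogonal projections.*

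*Proof* Replace rounding by repeated use of Lemma 6. Supports never grow, so this needs at most $n$ linear programs in total.

Run Algorithm 1 with $W=\{0\}$, with $\tau=\sigma$ as in (5), and with tolerance $\epsilon/(\gamma\sqrt n)$ in the original units. Project gradients and compress Hessians to $\{d:Ad=0,\ \operatorname{supp}d\subseteq\operatorname{supp}x\}$. All steps and jumps then stay in $\mathcal F$, and the proofs of Lemmas 2, 3 and 7 apply in this subspace.

A slow vector now spans a flat line. So every phase but the last leads to a decrease of $h$ by at least $\mu/48$ in the rescaled units. There are thus $O(K)$ phases, and each uses $O(\sigma^{-1/2}\ell(\ell+\Lambda))$ products and projections.

At the final point $x$, minimize the linearization of $h$ over the face of $x$. This face has diameter at most $\gamma\sqrt n$, so $x$ is $\epsilon$-optimal for that linear program. An optimal dual solution is the required $y$. $\square$

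Here $K$ and $\Gamma$ depend on $n$, $\omega$ and the data through $L_0$, but not on $\epsilon$.

## Appendix

Let $x$ be $\frac14$-regular, $H=H(x)$, and $W$ admissible at $x$. Suppose that the action of $H$ on $W$ is known. For $z\perp W$, let $Ez$ be the unique vector in $z+W$ with $HEz\perp W$, and put $Sz=HEz$. Then $S$ is symmetric on $W^\perp$, and

$$z^TSz=\min_{w\in W}(z+w)^TH(z+w)\le\|z\|^2.$$

By (3), $\|Ez\|\le18\|z\|/\sigma$. Applying $S$ costs one product. The next lemma is the standard Chebyshev analysis of deflated Krylov methods; compare [11,14].

**Lemma 7** *Let $g$ be supported in $\operatorname{supp}x$, and let $\rho,\alpha\in(0,1)$.*

*(a) With $O(\tau^{-1/2}\log(1/(\sigma\rho)))$ products, one finds either a slow vector or a vector $d$ supported in $\operatorname{supp}x$ with $\|Hd+g\|\le\rho\|g\|$.*

*(b) A randomized test with $O(\tau^{-1/2}\log(2n/\alpha))$ products finds a slow vector with probability at least $1-\alpha$, unless $S\succ\frac\tau2I$.*

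*Proof* Given $r\perp W$, let $S_m$ be the compression of $S$ to $\operatorname{span}\{r,Sr,\dots,S^mr\}$. If $S_m$ has an eigenvalue at most $\tau$, a corresponding unit eigenvector is slow. Otherwise the spectrum of $S_m$ lies in $[\tau,1]$. Then every polynomial $P$ of degree at most $m$ satisfies

$$\|P(S)r\|=\|P(S_m)r\|\le\|r\|\max_{[\tau,1]}|P|.\tag{14}$$

The Chebyshev polynomial of degree $m$ for $[\tau,1]$ is bounded by one on that interval. At every point of $(-\infty,\tau/2]$ its modulus is at least $\frac12e^{m\sqrt\tau/2}$.

(a) Choose $w\in W$ so that $r=g+Hw\perp W$. Then $\|r\|\le18\|g\|/\sigma$. Scale the Chebyshev polynomial to the form $P(s)=1+s\pi(s)$, and put $d=w+E\pi(S)r$. Then $Hd+g=P(S)r$, and (14) gives the residual bound. Since $H$ is block diagonal, deleting the entries of $d$ off the support does not increase the residual.

(b) Take $r$ uniform on the unit sphere of $W^\perp$. Suppose that $S$ has a unit eigenvector $v$ with eigenvalue at most $\tau/2$. If no slow vector is found, (14) forces $|v^Tr|\le2e^{-m\sqrt\tau/2}$. This event has probability $O(\sqrt n\,e^{-m\sqrt\tau/2})$. $\square$

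For the last lemma, fix $\kappa>0$ and a symmetric tridiagonal $m\times m$ matrix $M$ with $\|M-I/2\|\le1$. Split $n\ge4m$ coordinates into two halves, and prescribe a half for each $j\le m$. Draw distinct indices $i_1,\dots,i_m$ uniformly from their prescribed halves. Let $Q_0$ equal $M$ on these coordinates and $I/2$ on the others.

Let $Z$ be an independent symmetric matrix whose entries on and above the diagonal are independent centered Gaussians. Their variance is $1/n$ off the diagonal and $2/n$ on it.

**Lemma 8** *There is $R^*=R^*(m,\kappa)$ with the following property. If an algorithm is told $i_1$ and makes adaptive orthonormal queries $v_1,\dots,v_{m-1}$ to $Q_0+\kappa Z$, then $\sum_tv_t(i_m)^2\le R^*/n$ with probability at least $3/4$.*

*Proof* Fix the algorithm's random seed. Let $P_t$ be the projector onto the orthogonal complement of $v_1,\dots,v_{t-1}$. By symmetry of the matrix, only the image of the $t$th answer under $P_t$ is new information. By rotation invariance of $Z$, this image is Gaussian given the indices and the past. Its mean is $P_tQ_0v_t$ and its covariance is $\kappa^2(P_t+v_tv_t^T)/n$.

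Define a reference process with the same covariance and with mean

$$P_t\big(\tfrac12v_t+(Q_0-\tfrac12I)v_t'\big),$$

where $v_t'$ is $v_t$ with the entries $i_j$, $j>t$, set to zero. Since $M$ is tridiagonal, this mean depends on the indices only through $v_1,\dots,v_t$ and $i_1,\dots,i_{t+1}$. By induction, in the reference process $v_t$ depends only on $i_1,\dots,i_t$ and independent noise.

Put $X_t=n\sum_{j>t}v_t(i_j)^2$. Given $i_1,\dots,i_t$, each later index is uniform on at least $n/4$ positions. So $X_t$ has expectation at most $4m$ in the reference process.

At step $t$ the two means differ in norm by at most $\sqrt{X_t/n}$. Fix numbers $R_1,R_2,\dots>0$. Consider the likelihood ratio of the first $t-1$ answers, multiplied by the indicator that $X_s\le R_s$ for all $s<t$. Integrating out the Gaussian answers one at a time shows that its second moment in the reference process is at most $\exp(\sum_{s<t}R_s/\kappa^2)$.

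By the Cauchy–Schwarz and Markov inequalities, the true probability that $t$ is the first index with $X_t>R_t$ is at most

$$\exp\Big(\sum_{s<t}\frac{R_s}{2\kappa^2}\Big)\sqrt{\frac{4m}{R_t}}.$$

Choose $R_1,R_2,\dots$ successively so that each of these bounds is at most $1/(4m)$, and take $R^*=\sum_{t<m}R_t$. $\square$
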